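# Unsupervised Learning of Probabilistic Grammars: The Computational Price of Ambiguity

Claude

*Autonomous unpublished manuscript*

*Estimating the rule probabilities of a known grammar from unannotated sentences is easy when the grammar is unambiguous, but maximizing likelihood is already NP-hard when sentences have three parses. We show that learning remains possible far beyond this point. Take any context-free grammar with $N$ rules under which sentences of length at most $L$ have at most $a$ parses. Whatever the rule probabilities, the distribution of these sentences can be learned to excess log-loss $\epsilon$ in time $(aNL/\epsilon)^{O(\log^6(NL/\epsilon))}$. Polynomial ambiguity therefore gives quasi-polynomial time. No rank, separation, margin, or identifiability condition is needed. Under standard assumptions about noisy parities, the logarithm of the running time is optimal up to polylogarithmic factors. The same algorithm learns from a treebank in which only a $1/a$ fraction of the trees are correct.*

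## 1. Introduction

A common task in computational linguistics is to fit the probabilities of a given grammar to raw text. If every sentence has one parse, we parse and count. All of the computational difficulty therefore comes from ambiguity, and it is natural to ask how much difficulty a given amount of ambiguity creates.

Cohen and Smith (2012) studied this task through empirical risk minimization with the log-loss. Their unsupervised sample bound grows with a count of derivations, which they interpret as the effect of ambiguity. On the computational side they proved that minimizing the empirical risk is NP-hard, as Abe and Warmuth (1992) had done for automata, and they proposed a variant of expectation-maximization. Their results leave open how ambiguity affects the time needed to learn.

We answer this question up to polylogarithmic factors in the exponent. For a grammar with $N$ rules, sentences of length at most $L$, and at most $a$ parses per sentence, we reach excess log-loss $\epsilon$ in time

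$$(aNL/\epsilon)^{O(\log^6(NL/\epsilon))}. \tag{1}$$

The error is measured per sentence. The learned model can both generate and score sentences. It is not a weighting of the original grammar, and we show that requiring one would make the problem NP-hard.

There are two obvious algorithms: searching over parameters, which is exponential in $N$, and tabulating sentences, which is exponential in $L$. We know of no earlier general method that avoids both costs, even for $a=2$. Existing positive results assume rank conditions (Mossel and Roch 2005; Hsu, Kakade, and Zhang 2009), restricted models (Hsu, Kakade, and Liang 2012), anchor words (Clark and Fijalkow 2020), random grammars (Parley, Cagnetta, and Wyart 2026), or structured queries (Fisman, Nitay, and Ziv-Ukelson 2022).

The closest work without such conditions concerns mixtures. A mixture of $a$ product distributions is a very simple grammar with $a$ parses per sentence. For it, Feldman, O'Donnell, and Servedio (2008) and Chen and Moitra (2019) give algorithms whose exponent is polynomial in $a$. Quasi-polynomial algorithms are known for spherical Gaussian mixtures (e.g., Gatmiry, Kelner, and Lee 2024). Equation (1) is quasi-polynomial in $a$ for every context-free grammar.

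Our starting point is that a uniformly random parse is correct with probability at least $1/a$. Raw text thus provides a mostly incorrect treebank. This is the setting of list-decodable learning (Charikar, Steinhardt, and Valiant 2017; Diakonikolas, Kane, and Stewart 2018); Cheng et al. (2018) treat Bayesian networks with a small fraction of errors. We compute a small *linear space* that nearly contains the square root of the true distribution over derivations. Once this space is known, learning is a convex problem.

We build the space from small fragments of derivations to large ones. Combining two fragments squares the dimension, so each combination must be followed by a compression. We first fit a crude model whose divergence from the truth is about $\log a$. We then show that such crude models determine a space that approximates the truth very accurately, and whose dimension does not depend on the previous dimension. This second step is the main contribution.

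Several ingredients are borrowed:

- Merging and compressing subspaces follows Arad et al. (2017) on quantum spin chains.
- Quadratic probability models appear in Bailly (2011) and Marteau-Ferey, Bach, and Rudi (2020).
- The crude fit uses the optimality condition for likelihood over a convex class (Lindsay 1983).
- Conditioning on part of a sample is the idea behind correlation rounding (Barak, Raghavendra, and Steurer 2011).
- Truncating a series by means of a bound in the complex plane is in the spirit of Barvinok (2016).

Section 2 treats the convex problem and Section 3 puts grammars in a balanced form. Section 4 proves the compression result, and Section 5 derives the learning bounds. Section 6 gives hardness results and Section 7 discusses consequences. Routine proofs are in Appendix A.

## 2. Log-Loss Minimization with Quadratic Models

For a distribution $P$ on a finite set $Z$, we regard $\sqrt P$ as a unit vector in $\mathbb R^Z$. Norms and distances are Euclidean, and logarithms are natural. The excess log-loss of $Q$ is $\mathrm{KL}(P\|Q)$. We use the standard inequality $\|\sqrt P-\sqrt Q\|^2\le \mathrm{KL}(P\|Q)$. Running times count operations on real numbers, with standard matrix decompositions at polynomial cost.

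### 2.1 Quadratic Models

Let $\mathcal U\subseteq\mathbb R^Z$ be a subspace of dimension $m$ that contains the constant unit vector $u$, and let $\Pi_{\mathcal U}$ be the projection onto it. A **model** on $\mathcal U$ is a positive semidefinite $Z\times Z$ matrix $\rho$ with trace one and range in $\mathcal U$. Its diagonal, written $\rho(z)$, is a probability distribution. In expressions such as $\mathrm{KL}(P\|\rho)$ and $\sqrt\rho$ we always mean this diagonal.

We store $\rho$ as an $m\times m$ matrix in an orthonormal basis of $\mathcal U$. If $e(z)$ lists the values of the basis vectors at $z$, then $\rho(z)=e(z)^\top\rho\,e(z)$. For $0<\gamma\le1/2$, the smoothed models form the convex set

$$\mathcal K_\gamma(\mathcal U)=\Big\{(1-\gamma)\rho+\tfrac\gamma2\big(\Pi_{\mathcal U}/m+uu^\top\big)\ :\ \rho\text{ a model on }\mathcal U\Big\}.$$

Each member gives every $z$ probability at least $\gamma/(2|Z|)$.

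**Utility Lemma 1**
If $\mathrm{dist}(\sqrt P,\mathcal U)\le\zeta<1$, then some $\rho^*\in\mathcal K_\gamma(\mathcal U)$ satisfies
$$\mathrm{KL}(P\|\rho^*)\le 6\gamma+2(\zeta/\gamma)^2\log(2|Z|/\gamma).$$

**Utility Lemma 2**
Let $Y$ be a random nonempty subset of $Z$, and suppose we can draw independent copies of $M(Y)=\sum_{z\in Y}e(z)e(z)^\top$. With $\mathrm{poly}(m,1/\gamma,1/\tau,1/\delta)$ draws and operations we can find $\sigma\in\mathcal K_\gamma(\mathcal U)$ whose risk $\mathbb E[-\log\sigma(Y)]$ is within $\tau$ of the minimum over $\mathcal K_\gamma(\mathcal U)$, with probability at least $1-\delta$.

Both lemmas are proved in Appendix A.

### 2.2 Fitting to Mostly Incorrect Data

Minimizing log-loss gives a crude model of every approximable distribution that accounts for a fraction $\alpha$ of the data. The quality of this model does not depend on the dimension.

**Proposition 1**
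Let $0<\alpha\le1/2$ and $\zeta\log(5|Z|)\le1/8$. Suppose $\mathrm{dist}(\sqrt P,\mathcal U)\le\zeta$. Let $\nu$ be a distribution with $\nu\ge\alpha(P-\Delta)$, where $\Delta\ge0$ has total mass at most $\zeta$. If the log-loss of $\sigma\in\mathcal K_{1/2}(\mathcal U)$ under $\nu$ is within $\alpha$ of the minimum over that set, then
$$\mathrm{KL}(P\|\sigma)\le\log(1/\alpha)+8.$$

**Proof**
Utility Lemma 1 gives $\rho^*$ with $\mathrm{KL}(P\|\rho^*)\le4$. Put $y(z)=\rho^*(z)/\sigma(z)$. Comparing $\sigma$ with $(1-\alpha)\sigma+\alpha\rho^*$ gives $\mathbb E_\nu\log(1-\alpha+\alpha y)\le\alpha$. Since $1-\alpha+\alpha y\ge(1-\alpha)(1+\alpha y)$,
$$\mathbb E_\nu\log(1+\alpha y)\le\alpha-\log(1-\alpha)\le3\alpha.$$
The integrand lies between $0$ and $\log(5|Z|)$. Hence $\mathbb E_P\log(1+\alpha y)\le3+\zeta\log(5|Z|)\le4$, and
$$\mathrm{KL}(P\|\sigma)=\mathrm{KL}(P\|\rho^*)+\mathbb E_P\log y\le8+\log(1/\alpha).\qquad\blacksquare$$

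## 3. Probabilistic Grammars

Let $G$ be a known context-free grammar in Chomsky normal form with $N\ge2$ rules. From now on $Z$ is the set of its derivations that yield at most $L\ge2$ terminals. Each rule $i$ has an unknown weight $\theta_i\ge0$, and
$$p(z)\ \propto\ \prod_i\theta_i^{\psi_i(z)}\qquad(z\in Z),$$
where $\psi_i(z)$ counts the uses of rule $i$. This includes every probabilistic context-free grammar conditioned on length at most $L$. We write $D_x(G)$ for the set of parses of a sentence $x$. The learner sees independent sentences from $p_X(x)=\sum_{z\in D_x(G)}p(z)$.

Fix $0<\epsilon\le1/2$ and put
$$\ell=\log(NL/\epsilon),\qquad \eta=(\epsilon/(NL))^{C},$$
where $C$ is a sufficiently large absolute constant.

### 3.1 The Assumption about Ambiguity

We assume that the learner knows a number $a\ge2$ such that
$$\Pr_{x\sim p_X}\big[\,|D_x(G)|>a\,\big]\le\eta^3. \tag{2}$$
This holds for all $\theta$ if every sentence has at most $a$ parses. It also allows rare sentences to be arbitrarily ambiguous. Since $\log|Z|=O(L\log N)$, we may assume $\log a=O(L\log N)$.

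The inside algorithm with unit weights lets us draw a uniformly random parse of each observed sentence. The resulting distribution $\nu$ on $Z$ satisfies
$$\nu(z)\ge p(z)/a\quad\text{outside a set }E\text{ with }p(E)\le\eta^3. \tag{3}$$
Until Section 5.2 we use only Equation (3).

### 3.2 Limiting the Depth of Derivations

We describe derivations by an acyclic system of **gates**. Each gate $g$ has a nonempty set $Z_g$ of **pieces**. A leaf gate has one piece, of weight one. Any other gate has a list of **alternatives** $r$, each with two child gates $r0$ and $r1$, and
$$Z_g=\bigsqcup_r\ \{r\}\times Z_{r0}\times Z_{r1}.$$
A piece thus unfolds into a binary tree whose nodes carry gates and pieces. The following is the depth reduction of Valiant et al. (1983), applied to derivations.

**Proposition 2**
From $G$ and $L$ we can construct in polynomial time a system with these properties:

1. The pieces of the root gate are in efficiently computable bijection with $Z$.
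2. The height is $h=O(\log L)$, the total number of gates and alternatives is $K=\mathrm{poly}(N,L)$, and $\log|Z_g|=O(L\log N)$.
3. The weight of $(r,z_0,z_1)$ is the product of the weights of $z_0$ and $z_1$ and a factor depending only on $r$.
4. Every piece yields a tuple of at most three strings, assembled from the yields of its children in a pattern fixed by $r$.

The construction is in Appendix A. We choose $C$ so large that $K$, $3^h$, $1/\epsilon$, and all $\log(5|Z_g|)$ are at most $\eta^{-1/10}/100$.

### 3.3 Samples for a Gate

For the analysis we discard rarely used gates. Initially all derivations survive. While there is a gate such that the surviving derivations using it have $p$-mass strictly between $0$ and $\eta^2$, delete that gate and those derivations. The total mass lost is at most $K\eta^2\le\eta$.

Call a gate **live** if the surviving derivations using it have positive mass. That mass is then at least $\eta^2$. For a live gate, let $P_g$ be the distribution proportional to weight on those pieces that use no deleted gate, and put $\varphi_g=\sqrt{P_g}$.

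Write $[r;v_0,v_1]$ for the vector equal to $v_0(z_0)v_1(z_1)$ at $(r,z_0,z_1)$ and zero on other alternatives. If $p_r$ is the probability of $r$ under $P_g$, then
$$\varphi_g=\sum_{r:\,p_r>0}\sqrt{p_r}\,[r;\varphi_{r0},\varphi_{r1}], \tag{4}$$
and all gates on the right are live. At the root, $\|\sqrt p-\varphi_{\rm root}\|^2\le2\eta$.

The learner does not know which gates are live. For every gate it can sample from the following distribution $\nu_g$. Draw $z\sim\nu$ and choose a uniformly random node of its unfolding. Return the piece at that node if its gate is $g$, and otherwise return a fixed element of $Z_g$. Set
$$\alpha=\eta^3/a,\qquad B=\log(1/\alpha)+8.$$

**Lemma 1**
For every live gate, $\nu_g\ge\alpha(P_g-\Delta_g)$, where $\Delta_g\ge0$ has mass at most $\sqrt\eta$.

**Proof**
Let $n(z,t)$ count the nodes of $z$ with gate $g$ and piece $t$. Replacing the piece at such a node changes only that piece's factor in the weight of $z$. Hence
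$$\sum_{z\text{ surviving}}p(z)\,n(z,t)=\mu P_g(t)$$
for some $\mu\ge\eta^2$. Let $\mu\Delta_g(t)$ be the part of this sum with $z\in E$. An unfolding has fewer than $2^{h+1}$ nodes, so $\Delta_g$ has mass at most $2^{h+1}\eta^3/\mu\le\sqrt\eta$. By Equation (3), $\nu_g\ge\mu(P_g-\Delta_g)/(2^{h+1}a)\ge\alpha(P_g-\Delta_g)$. ■

## 4. Approximating Subspaces

### 4.1 Nested Subspaces

For each gate we will construct subspaces $\mathcal V_g\subseteq\mathcal U_g\subseteq\mathbb R^{Z_g}$ containing the constants. At a leaf both equal $\mathbb R$. Otherwise
$$\mathcal U_g=\bigoplus_r\ \mathcal V_{r0}\otimes\mathcal V_{r1}. \tag{5}$$
We store an orthonormal basis of $\mathcal V_g$ in the product basis of $\mathcal U_g$. The vectors $e(z)$ can then be computed recursively.

Let $\rho$ be a model on $\mathcal U_g$ with positive diagonal. For an alternative $r$ and a piece $t\in Z_{r0}$, define the **left marginal** and the **right conditional** by
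$$(\rho^{\rm L}_r)_{t,t'}\propto\sum_v\rho_{(r,t,v),(r,t',v)},\qquad (\rho^{\rm R}_{r,t})_{v,v'}\propto\rho_{(r,t,v),(r,t,v')},$$
normalized to trace one. These are models on $\mathcal V_{r0}$ and $\mathcal V_{r1}$, and therefore on $\mathcal U_{r0}$ and $\mathcal U_{r1}$. Their diagonals are the laws under $\rho$ of $z_0$ given $r$, and of $z_1$ given $r$ and $z_0=t$.

In the stored bases, the first is a partial trace and the second is a contraction with $e(t)$. To sample from $\rho$, we draw $r$ according to the traces of the diagonal blocks and recurse on these two models in turn. All these operations take time polynomial in $K$, $2^h$, and the dimensions.

### 4.2 Atoms

Suppose every gate $g'$ at or below $g$ has a fitted model $\sigma_{g'}$ on $\mathcal U_{g'}$ with positive diagonal. We use these models to define a dictionary of vectors. Put $Q=(2K)^{h+1}$.

The **center** $c(\rho)$ of a model on $\mathcal U=\mathcal U_{g'}$ is the average of $\Pi_{\mathcal U}\mathbf 1_z/\sqrt{\rho(z)}$ over $\lceil4^hQ\dim(\mathcal U)/\eta\rceil$ independent draws $z\sim\rho$. Each term has mean $\Pi_{\mathcal U}\sqrt\rho$ and mean squared norm $\dim\mathcal U$. Chebyshev's inequality gives
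$$\Pr\big[\|c(\rho)-\Pi_{\mathcal U}\sqrt\rho\|>2^{-h}\big]\le\eta/Q. \tag{6}$$

A **split** of $\rho$ at a non-leaf gate consists of four choices:

1. an alternative $r$;
2. a model $\rho_0\in\{\rho^{\rm L}_r,\ \sigma_{r0}\}$;
3. an index $i\ge1$ into a stored sequence $t_1,t_2,\dots$ of independent draws from $\rho_0$;
4. a model $\rho_1\in\{\rho^{\rm R}_{r,t_i},\ \sigma_{r1}\}$.

Its **cost** is $\log(32Ki^2)$. Every sequence of choices leading to a model has its own independent random draws, generated when first needed.

The **atoms** of $\rho$ are defined recursively. The center $c(\rho)$ is an atom of cost zero. Given a split and atoms $v_0,v_1$ of $\rho_0,\rho_1$, the vector $[r;v_0,v_1]$ is an atom. Its cost is the sum of the costs of the split, $v_0$, and $v_1$.

**Lemma 2**
A model has at most $2e^\Gamma$ atoms of cost at most $\Gamma$.

**Proof**
By induction on height, the sum of $e^{-\text{cost}}$ over all atoms is at most
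$$1+4K\sum_{i\ge1}\frac{2\cdot2}{32Ki^2}<2.\qquad\blacksquare$$

The bound does not involve the dimensions of the subspaces. The next result says that cheap atoms suffice.

**Proposition 3 (Compression)**
Let $g$ be live. Suppose every live gate $g'$ at or below $g$ satisfies
$$\mathrm{dist}(\varphi_{g'},\mathcal U_{g'})\le2^{-h},\qquad \mathrm{KL}(P_{g'}\|\sigma_{g'})\le B.$$
There is an explicit $\Gamma=O(B\ell^6)$ such that, with probability at least $1-2\eta$, the vector $\varphi_g$ is within distance $\eta$ of the span of the atoms of $\sigma_g$ of cost at most $\Gamma$.

We first choose splits that share the divergence $B$ among the nodes of a derivation, so that most nodes are close to their centers. We then show that terms that depart from the center at many nodes are exponentially small.

### 4.3 Sharing the Divergence

An **address** $\pi$ is a downward path from $g$ that uses only alternatives with $p_r>0$. Its children are $\pi r0$ and $\pi r1$. There are at most $Q$ addresses. We write $P_\pi$ and $\varphi_\pi$ for the distribution and vector at the gate where $\pi$ ends.

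**Lemma 3**
Under the hypotheses of Proposition 3, with probability at least $1-2\eta$ we can assign models $\rho_\pi$ to the addresses, starting from $\sigma_g$, so that the following hold. Here $b_\pi=\mathrm{KL}(P_\pi\|\rho_\pi)$ and $\kappa=O(\ell)$.

(a) $b_\pi\le B$ and $\sum_rp_r(b_{\pi r0}+b_{\pi r1})\le(1+1/h)\,b_\pi$.

(b) The models $\rho_{\pi r0},\rho_{\pi r1}$ come from a split of $\rho_\pi$ of cost at most $\kappa(1+\lfloor b_{\pi r0}\rfloor)$.

(c) $\|\varphi_\pi-c(\rho_\pi)\|\le\sqrt{b_\pi}+2^{1-h}$.

**Proof**
We work downward. Given $\rho=\rho_\pi$, put
$$f_r(t)=\mathrm{KL}(P_{r1}\|\rho^{\rm R}_{r,t}),\qquad \bar f_r=\mathbb E_{t\sim P_{r0}}f_r(t).$$
Under $P_\pi$ the two children are independent given $r$. The chain rule therefore gives
$$b_\pi\ge\sum_rp_r\big(\mathrm{KL}(P_{r0}\|\rho^{\rm L}_r)+\bar f_r\big). \tag{7}$$
Let $T_r=\{t:f_r(t)\le(1+1/h)\bar f_r\}$. By Markov's inequality, $P_{r0}(T_r)\ge1/(h+1)$.

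For each $r$, choose the split as follows. Let $\rho_{\pi r0}$ be whichever of its two candidates has smaller divergence from $P_{r0}$. Let $i$ be the first index with $t_i\in T_r$. Let $\rho_{\pi r1}$ be whichever of its two candidates has smaller divergence from $P_{r1}$. The fitted models are candidates, so both divergences are at most $B$. Together with Equation (7), this proves (a).

For any event $T$, data processing gives $\mathrm{KL}(P\|P')\ge P(T)\log(1/P'(T))-\log2$. Consequently,
$$\rho_{\pi r0}(T_r)\ge\exp\big(-(h+1)(b_{\pi r0}+1)\big).$$
The draws $t_i$ are independent of the earlier choices. Except with probability $\eta/Q$, therefore,
$$i\le\lceil\log(Q/\eta)\rceil\cdot\big\lceil e^{(h+1)(b_{\pi r0}+1)}\big\rceil.$$
This gives (b).

Finally, with $\mathcal U$ the space at $\pi$,
$$\|\varphi_\pi-c(\rho)\|\le\|\varphi_\pi-\Pi_{\mathcal U}\varphi_\pi\|+\|\varphi_\pi-\sqrt\rho\|+\|\Pi_{\mathcal U}\sqrt\rho-c(\rho)\|.$$
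Our choices did not depend on the centers, so Equation (6) gives (c) except with probability $\eta/Q$. A union bound over addresses finishes the proof. ■

These choices depend on the unknown weights. They are used only in the analysis, since the algorithm enumerates all cheap atoms.

### 4.4 Truncating the Expansion

Fix models as in Lemma 3. Let $\Pi_\pi$ be the projection onto the span of $c(\rho_\pi)$, and define
$$w_\pi=b_\pi+\|\varphi_\pi-c(\rho_\pi)\|^2,\qquad W_\pi=w_\pi+\sum_rp_r(W_{\pi r0}+W_{\pi r1}).$$
By (c), $w_\pi\le3b_\pi+8\cdot4^{-h}$. By (a), the expected sum of $b$ over the nodes at any given depth below $\pi$ is at most $eB$. Thus at every address
$$W_\pi\le W:=9(h+1)B+8.$$

We now define vector-valued polynomials in a variable $\lambda$. At a leaf, $\Phi_\pi=1$. Otherwise,
$$\Psi_\pi=\sum_r\sqrt{p_r}\,[r;\Phi_{\pi r0},\Phi_{\pi r1}],\qquad \Phi_\pi=\lambda^{\lfloor b_\pi\rfloor}\big(\Pi_\pi+\lambda(I-\Pi_\pi)\big)\Psi_\pi.$$
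Equation (4) shows that $\Phi_\pi(1)=\varphi_\pi$. The power of $\lambda$ keeps track of cost.

**Lemma 4**
The coefficient of $\lambda^j$ in $\Phi_\pi$ is a linear combination of atoms of $\rho_\pi$ of cost at most $\kappa(j-\lfloor b_\pi\rfloor)$.

**Proof**
This is clear at a leaf. Otherwise write
$$\Phi_\pi=\lambda^{\lfloor b_\pi\rfloor}\big((1-\lambda)\Pi_\pi\Psi_\pi+\lambda\Psi_\pi\big).$$
The first term contributes multiples of the center, in degrees $j\ge\lfloor b_\pi\rfloor$. The second combines coefficients of degrees $j_0,j_1$ at the children, where $j=\lfloor b_\pi\rfloor+1+j_0+j_1$. By induction and (b), the resulting atoms have cost at most
$$\kappa(j_0-\lfloor b_{\pi r0}\rfloor)+\kappa j_1+\kappa(1+\lfloor b_{\pi r0}\rfloor)=\kappa(j-\lfloor b_\pi\rfloor).\qquad\blacksquare$$

**Lemma 5**
Let $s=1/(22e^{19}h^3W)$. For every complex $\lambda$ with $|\lambda|=1+s$ and every address, $\|\Phi_\pi(\lambda)\|^2\le1+1/h$.

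**Proof**
Fix $\lambda$. Since $|\lambda|\ge1$, all vectors $\Psi_\pi$ and $\Phi_\pi$ have norm at least one. For a vector $v$ at address $\pi$ with $\|v\|\ge1$, put
$$x(v)=\|v\|^2-1,\qquad y(v)=|1-\langle\varphi_\pi,v\rangle|,\qquad X(v)=y(v)+\frac{x(v)}{sh}.$$
Then $\|v-\varphi_\pi\|^2\le x(v)+2y(v)\le2X(v)$.

We prove by induction that, when the gate at $\pi$ has height $j$,
$$X(\Phi_\pi)\le22h\,e^{19j/h}\,W_\pi. \tag{8}$$
By the choice of $s$, this implies $x(\Phi_\pi)\le1/h$. At a leaf $X=0$. For the inductive step we follow the three operations defining $\Phi_\pi$, dropping the subscript $\pi$.

*Combining the children.* Let the child vectors have values $x_0,y_0$ and $x_1,y_1$. By induction $x_0,x_1\le1/h$. For their tensor product, measured against $\varphi_{r0}\otimes\varphi_{r1}$,
$$x=x_0+x_1+x_0x_1,\qquad y\le y_0+\sqrt{1+x_0}\;y_1.$$
Different alternatives are orthogonal. In the sum over $r$, the value $x$ is therefore averaged with weights $p_r$, and $y$ is at most its average. Hence
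$$X(\Psi)\le(1+1/h)\sum_rp_r\big(X(\Phi_{\pi r0})+X(\Phi_{\pi r1})\big). \tag{9}$$

*Scaling away from the center.* Put $v=(I-\Pi)\Psi$ and $\Psi'=\Psi+(\lambda-1)v$. Since $\|(I-\Pi)\varphi\|^2\le w$, we have $\|v\|^2\le2w+4X(\Psi)$. Also
$$x(\Psi')=x(\Psi)+(|\lambda|^2-1)\|v\|^2\le x(\Psi)+3s\|v\|^2,$$
$$y(\Psi')\le y(\Psi)+3\sqrt w\,\|v\|\le y(\Psi)+\tfrac32\big(hw+\|v\|^2/h\big).$$
The second line uses $\langle\varphi,v\rangle=\langle(I-\Pi)\varphi,v\rangle$. Together these give
$$X(\Psi')\le(1+18/h)X(\Psi)+11hw. \tag{10}$$
By Equations (9) and (10) and the induction hypothesis, $X(\Psi')\le22e^{19}hW$. In particular, $\|\Psi'\|^2\le2$.

*Multiplying by $\lambda^k$, where $k=\lfloor b\rfloor$.* Nothing changes if $k=0$. Otherwise $1\le k\le w\le W$, so $|\lambda|^{2k}\le1+4sw\le2$. Then $x$ increases by at most $8sw$, and $y(\Phi)\le1+\|\Phi\|\le3\le3w$. In both cases
$$X(\Phi)\le X(\Psi')+11w. \tag{11}$$

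Equations (9)–(11) yield
$$X(\Phi_\pi)\le e^{19/h}\sum_rp_r\big(X(\Phi_{\pi r0})+X(\Phi_{\pi r1})\big)+22h\,w_\pi,$$
which proves Equation (8). ■

**Proof of Proposition 3**
Consider the polynomial $\Phi$ at the empty address. By Lemma 5 and Cauchy's formula, its $j$th coefficient has norm at most $2(1+s)^{-j}$. The coefficients sum to $\Phi(1)=\varphi_g$. Dropping those of degree above
$$d=\big\lceil(2/s)\log(2/(s\eta))\big\rceil$$
changes the sum by at most $2(1+s)^{-d}/s\le\eta$. By Lemma 4, what remains is in the span of atoms of cost at most $\Gamma=\kappa d$. Finally, $1/s=O(h^4B)$, $\log(2/(s\eta))=O(\ell)$, and $\kappa=O(\ell)$. Thus $\Gamma=O(B\ell^6)$. ■

## 5. Algorithms and Learning Bounds

**Algorithm 1: Construction of the approximating subspace.**

> **Input:** $G$, $L$, $a$, $\epsilon$, and samples from $\nu$
>
> **for** each gate $g$, from the leaves upward, using fresh randomness:
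>
> 1. *Combine.* Form $\mathcal U_g$ as in Section 4.1.
> 2. *Fit.* Apply Utility Lemma 2 to single pieces drawn from $\nu_g$, with $\gamma=1/2$, $\tau=\alpha$, and $\delta=\eta$. Call the result $\sigma_g$.
> 3. *Compress.* Let $\mathcal V_g$ be spanned by the constant vector and the projections onto $\mathcal U_g$ of all atoms of $\sigma_g$ of cost at most $\Gamma$.
>
> **return** $\mathcal V=\mathcal V_{\rm root}$

### 5.1 Mostly Incorrect Treebanks

**Theorem 1**
Let $\nu$ be any distribution satisfying Equation (3). Algorithm 1 uses time and samples $(aNL/\epsilon)^{O(\ell^6)}$. With probability at least $0.95$ it returns a subspace with
$$\mathrm{dist}(\sqrt p,\mathcal V)\le2\sqrt\eta.$$
Within the same time we can find a model $\sigma$ with $\mathrm{KL}(p\|\sigma)\le\log a+8$, with probability at least $0.9$.

**Proof**
By Lemma 2, every $\mathcal V_g$ has dimension at most $D=2e^\Gamma+1$, so every $\mathcal U_g$ has dimension at most $KD^2$. The projection of an atom is computed recursively from
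$$\Pi_{\mathcal U_g}[r;v_0,v_1]=[r;\Pi_{\mathcal V_{r0}}v_0,\Pi_{\mathcal V_{r1}}v_1],\qquad \Pi_{\mathcal V_g}=\Pi_{\mathcal V_g}\Pi_{\mathcal U_g}.$$
All steps therefore take time polynomial in $D$, $Q$, $a$, and $1/\eta$. Since $B=O(\log(aNL/\epsilon))$, this is the stated bound.

We show by induction that a live gate of height $j$ satisfies
$$\mathrm{KL}(P_g\|\sigma_g)\le B,\qquad\mathrm{dist}(\varphi_g,\mathcal V_g)\le3^j\eta.$$
Leaves are exact. If two unit vectors have distances $d_0,d_1$ from two subspaces, their tensor product has squared distance at most $d_0^2+d_1^2$ from the product subspace. Equations (4) and (5) thus give
$$\mathrm{dist}(\varphi_g,\mathcal U_g)\le\sqrt2\cdot3^{j-1}\eta\le\sqrt\eta\le2^{-h}.$$
Lemma 1 and Proposition 1, with $\zeta=\sqrt\eta$, give the bound on the divergence.

Proposition 3 now provides a combination $v$ of cheap atoms with $\|v-\varphi_g\|\le\eta$. Its projection onto $\mathcal U_g$ lies in $\mathcal V_g$ and is within $\sqrt2\cdot3^{j-1}\eta+\eta\le3^j\eta$ of $\varphi_g$. This completes the induction. The total failure probability is at most $3K\eta\le0.05$.

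At the root, $\mathrm{dist}(\sqrt p,\mathcal V)\le\sqrt{2\eta}+3^h\eta\le2\sqrt\eta$. For the last claim, fit a model in $\mathcal K_{1/2}(\mathcal V)$ to $\nu$ with tolerance $1/a$. Proposition 1 applies with $1/a$ in place of $\alpha$ and $\Delta=p\mathbf 1_E$. ■

The term $\log a$ cannot be improved. If $\nu$ is the uniform mixture of $a$ weightings of $G$ with disjoint supports, any model has divergence at least $\log a$ from one of them.

### 5.2 Unsupervised Case

We can now prove the main result.

**Theorem 2**
Let $G$ be a grammar in Chomsky normal form with $N$ rules and arbitrary unknown nonnegative weights. Suppose its distribution $p_X$ on sentences of length at most $L$ satisfies Equation (2). From unannotated sentences alone, in time
$$(aNL/\epsilon)^{O(\log^6(NL/\epsilon))},$$
we can find a distribution $q$ that satisfies $\mathrm{KL}(p_X\|q)\le\epsilon$ with probability at least $0.9$. Within the same time bound we can sample from $q$ and evaluate $q(x)$ for any $x$.

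**Proof**
Run Algorithm 1 on uniformly random parses of observed sentences, and suppose it succeeds. Set $\gamma=\epsilon/24$. Utility Lemma 1 gives $\rho^*\in\mathcal K_\gamma(\mathcal V)$ with
$$\mathrm{KL}(p\|\rho^*)\le\epsilon/4+(8\eta/\gamma^2)\log(2|Z|/\gamma)\le\epsilon/2.$$
Mapping derivations to sentences does not increase divergence.

Apply Utility Lemma 2 to $Y=D_x(G)$ for fresh sentences $x$, with $\tau=\epsilon/2$ and $\delta=0.05$. Let $\sigma$ be the result and put $q(x)=\sigma(D_x(G))$. Its log-loss on sentences exceeds that of $\rho^*$ by at most $\epsilon/2$, so $\mathrm{KL}(p_X\|q)\le\epsilon$.

It remains to compute $M(D_x(G))$, which is needed both for training and for $q(x)=\mathrm{tr}(\sigma M(D_x(G)))$. For each gate and each tuple of at most three substrings of $x$, tabulate the sum of $e(z)e(z)^\top$ over pieces with that yield. Each entry is a sum of tensor products of entries at the children, over alternatives and ways of dividing the tuple, followed by projection onto $\mathcal V_g$. This inside computation is polynomial in $K$, $L$, and $D$. Sampling was described in Section 4.1. ■

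For a probabilistic grammar with unbounded sentence length and mean length at most $\bar L$, discard sentences longer than $L=\lceil\bar L/\epsilon\rceil$. Theorem 2 with accuracy $\epsilon^2$ then learns the full distribution to total variation distance $2\epsilon$, by the inequalities of Markov and Pinsker.

## 6. Hardness of Learning

### 6.1 Dependence on Ambiguity

A **noisy parity** on $n$ variables is the distribution of strings $wy$ in which $w\in\{0,1\}^n$ is uniform and $y$ is the parity of an unknown set of coordinates, flipped with probability $1/4$. The two encodings below follow Feldman, O'Donnell, and Servedio (2008) and Kearns et al. (1994), respectively. We only add the count of parses.

**Proposition 4**
There are grammars with sentence length $n+1$ and the following properties.

1. One has $O(2^dn)$ rules and $2^d$ parses per sentence, and can express every noisy parity of $d$ coordinates.
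2. One has $O(n)$ rules and $2^n$ parses per sentence, and can express every noisy parity.

For either grammar, a model with excess log-loss at most $10^{-4}$ predicts the parity on at least 97% of inputs.

**Proof**
The first grammar chooses among $2^d$ chains, each emitting $n+1$ independent bits with its own biases. To express a parity, let each chain fix one assignment of the relevant coordinates and bias the last bit accordingly.

The second has start symbol $A_{1,0}$ and all rules $A_{i,b}\to c\,A_{i+1,b'}$ and $A_{n+1,b}\to c$, for bits $b,b',c$. Suitable weights make $b$ the running parity. Converting either grammar to normal form preserves the number of parses.

Predict $y$ by comparing $q(w0)$ with $q(w1)$. Each $w$ on which this fails contributes at least $2^{-n-1}$ to $\|p_X-q\|_1$. By Pinsker's inequality, the fraction of failures is at most $2\sqrt{2\cdot10^{-4}}<0.03$. ■

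The known algorithms for these problems take time $n^{\Theta(d)}$ for small $d$ (Valiant 2015) and $2^{\Theta(n/\log n)}$ in general (Blum, Kalai, and Wasserman 2003). Assume these exponents are optimal up to constant factors. The first grammar, with $d=\lceil\log_2n\rceil$, then shows that polynomial ambiguity requires time $n^{\Omega(\log n)}$. The second shows that the time $T$ can be forced to satisfy $\log T=\Omega(\log a/\log L)$. Theorem 2 gives $\log T=O((\log a+\ell)\ell^6)$.

### 6.2 Learning within the Original Family

The next result shows why our learner leaves the original family. The reduction is modeled on that of Pitt and Valiant (1988) for three-term formulas.

**Theorem 3**
Minimizing empirical log-loss over the weightings of a given grammar is NP-hard even when every sentence has length three and exactly three parses. A learner that met the guarantee of Theorem 2 and returned a weighting of $G$ would solve graph 3-coloring in randomized quasi-polynomial time.

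**Proof**
Given a graph with $m$ edges, create a nonterminal $A_v$ for each vertex and $A_f$ for each edge. Each rewrites to a color $1$, $2$, or $3$. For an edge $f=\{u,v\}$, add a terminal $f$ and rules
$$S\to f\,A_uA_u\ \mid\ f\,A_vA_v\ \mid\ f\,A_fA_f.$$
Every sentence has three parses, also after binarization. Let $p^*$ be uniform on the $3m$ sentences $fcc$. A proper coloring realizes $p^*$: each vertex emits its color, and each edge emits the color missing from its endpoints.

Conversely, take a weighting within total variation $1/(100m)$ of $p^*$, and normalize it locally. For each $f$ and $c$, one of the three rules for $f$ gives $fcc$ probability at least $1/(10m)$. Write this probability as $\omega t^2$, where $\omega$ is the rule probability and $t$ is the probability that its nonterminal emits $c$.

The same rule puts mass at least $2\omega t(1-t)$ outside the support of $p^*$. This is at most $1/(100m)$, so $t>1/2$. The three colors are thus majority colors of three different nonterminals. In particular, $A_u$ and $A_v$ have different majority colors, which gives a proper coloring.

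The sample containing each $fcc$ once therefore has minimum empirical log-loss $\log(3m)$ exactly when the graph is 3-colorable. For the second claim, run the learner on $p^*$ with $\epsilon=10^{-4}/m^2$ and check the coloring it yields. ■

## 7. Discussion

### 7.1 Mixtures

A mixture of $k$ grammars is a weighting of their disjoint union, and the numbers of parses add. Theorem 2 therefore learns any mixture of $k$ known unambiguous grammars in time $\exp(O(\log^7(kNL/\epsilon)))$, with no condition on the components or the mixing weights. This covers product distributions over any finite alphabet, Markov chains, and deterministic automata with known transition graphs. It also covers context-free components that bracket the same sentence differently.

### 7.2 Limitations and Open Problems

The exponent and constants in our bound are too large for practical use. The theorem learns the distribution of sentences and makes no claim to recover the true parses, which need not be identifiable.

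Broad-coverage grammars can have exponentially many parses per sentence, and there the bound gives no gain. However, Equation (3) does not require uniformly random parses. Any randomized parser that returns each $z\in D_x(G)$ with probability at least $p(z\mid x)/a$ gives the conclusion of Theorem 2, whatever the ambiguity of $G$.

We leave two questions open. The first is whether constant ambiguity permits polynomial time, which Proposition 4 does not exclude. The second is whether one can compete with the best weighting when the data do not come from the grammar, as the sample bounds of Cohen and Smith (2012) allow.

### 7.3 Conclusion

For a known grammar, limited ambiguity alone is enough for unsupervised learning in quasi-polynomial time, although likelihood maximization within the grammar is NP-hard. If noisy parities are as hard as believed, the logarithm of the number of parses determines the worst-case logarithm of the learning time, up to polylogarithmic factors.

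## Appendix A. Proofs

**Proof of Utility Lemma 1**
Let $f$ be the normalized projection of $\sqrt P$ onto $\mathcal U$, so that $\|f-\sqrt P\|^2\le2\zeta^2$. Let $\rho^*$ be the smoothed version of $ff^\top$. The set where $f<(1-\gamma)\sqrt P$ has $P$-mass at most $2\zeta^2/\gamma^2$. On this set, $P/\rho^*\le2|Z|/\gamma$. Elsewhere, $P/\rho^*\le(1-\gamma)^{-3}\le e^{6\gamma}$. ■

**Proof of Utility Lemma 2**
The loss $-\log\mathrm{tr}(\rho M)$ is convex in $\rho$. Since $\rho\succeq\gamma I/(2m)$ in the stored basis, its gradient $-M/\mathrm{tr}(\rho M)$ has Frobenius norm at most $2m/\gamma$. The feasible set has diameter at most $2$.

For a convex problem with diameter $R$ and unbiased gradients of norm at most $H$, the average of $n$ projected stochastic gradient iterates has expected excess risk $O(RH/\sqrt n)$ (Nemirovski et al. 2009). Each projection here takes one eigendecomposition. Markov's inequality gives the result with $n=O((m/(\gamma\tau\delta))^2)$. ■

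**Proof of Proposition 2**
The *size* of a node is the number of terminals below it. Its *heavy child* is the child of larger size, with ties going left. We use two main kinds of gates, for $1\le m\le n\le L$.

- A tree gate $[A,n]$ contains the derivations from $A$ with $n$ terminals.
- A context gate $[A,n;A',m]$ contains the partial derivations from $A$ with $n-m$ terminals and one unexpanded leaf $A'$. When this leaf is assigned size $m$, it must be reached from the root by following heavy children.

Empty gates are discarded. A context gate with $n=m$ is a leaf. We also use a dummy leaf wherever only one child is needed. The root chooses $n\le L$ and a tree from the start symbol.

In a tree from $[A,n]$, following heavy children ends at a unique lexical rule $A'\to c$. This rule is the alternative, and the remainder is a piece of $[A,n;A',1]$.

In a context with $n>m$, take the last node on the heavy path whose size $j$ exceeds $(n+m)/2$. Let its label be $U$. Let its heavy child have label $V$ and size $i$, and let its other child have label $V'$. The alternative records $i$, $j$, the rule at this node, and the side of the heavy child. The remainder is a triple from
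$$[A,n;U,j]\ \times\ [V,i;A',m]\ \times\ [V',j-i].$$
Conversely, every such triple assembles into a context with this alternative, because heaviness depends only on sizes and sides. An auxiliary gate pairs the last two factors, which makes the product binary.

Both new contexts have at most half the terminals of the original context, and the new tree has at most as many. When a tree with $n$ terminals is decomposed and its context is split, all three parts have at most $n/2$ terminals, since the new tree is a light child. The number of terminals therefore halves every $O(1)$ steps, and $h=O(\log L)$.

Gates and alternatives are indexed by a bounded number of rules, nonterminals, and integers up to $L$. A piece is described by $O(L)$ rules. Each rule occurrence is recorded in exactly one alternative, so weights multiply as claimed. Trees, contexts, and auxiliary pieces yield one, two, and three strings, respectively. ■
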